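# Nonadaptive group testing with lies: Separating a constant fraction of targets near the sphere-packing bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary nonadaptive group testing with a fixed number $t\ge2$ of target elements among $n$ and a fixed number $L\ge1$ of lies, when a fixed fraction $\gamma\in(0,1)$ of the target sets may remain unseparated. Independent random tests of the best common size solve this problem with length $t\log_2n+2L\log_2\log_2n+O(1)$. We show that the optimal length is $t\log_2n+L\log_2\log_2n+O(\sqrt{\log\log n})$ if $\gamma>1-t!/t^t$. The same holds for every $\gamma$ if each of $t$ given classes of equal size is known to contain one target element. In our construction, a few tests report a syndrome of the results of all the others. We also prove that the threshold $1-t!/t^t$ is sharp for algorithms of this kind: for smaller $\gamma$, and without known classes, they cannot even attain the optimal leading term. In that range the second-order term for unrestricted algorithms remains open.

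*Key words:* Group testing, Searching with lies, Weak separation, Sphere-packing bound, BCH codes, Compute-and-forward.

## 1 Introduction

An unknown set $T$ of $t$ target elements lies in a set $\mathbf X$ of size $n$. A nonadaptive algorithm of length $N$ is a list of test sets $X_1,\dots,X_N\subseteq\mathbf X$. We work in the binary model, where the correct result of the $i$-th test is $1$ if $X_i$ meets $T$ and $0$ otherwise. Up to $L$ results may be lies. The algorithm *separates* $T$ if $T$ is determined by the results wherever the lies are placed. *Weak separation* requires this for all but a fraction $\gamma$ of the possible sets $T$, and *strong separation* requires it for all of them.

Throughout, $t\ge2$, $L\ge1$ and $0<\gamma<1$ are fixed, $n\to\infty$, and logarithms are binary. We write
$$\ell_c(n)=t\log n+c\log\log n,\qquad \gamma_t=1-t!/t^t .$$

Zhigljavsky (2010) proved existence theorems for search with lies by drawing the tests independently from the sets of a given size. In his bounds the lies leave the leading term unchanged and add a term proportional to $2L\log\log n$. His formulae concern strong separation, and he notes the same effect for weak separation. The corresponding bound for weak separation is Theorem 2 of Noonan and Zhigljavsky (2021).

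Our aim is to find out how much of this additional term is necessary. Weak separation is the natural setting for the question, because its leading term $t\log n$ is known exactly; see Freidlina (1975) and Malyutov (1978).

For the random algorithms the whole term is necessary: with the best test size, their length is $\ell_{2L}(n)+O(1)$ (Theorem 1). Our main result, Theorem 2 in Section 3, states that the optimal length is
$$\ell_L(n)+O(\sqrt{\log\log n})\qquad\text{if }\gamma>\gamma_t. \tag{1}$$
In this range, therefore, the coefficient $2L$ can be halved and cannot be reduced further. Formula (1) holds for every $\gamma$ if $\mathbf X$ is split into $t$ equal classes and $T$ is known to contain one element of each. This is the problem of $t$ users sharing a disjunctive multiple-access channel with $L$ adversarial errors.

The construction uses $O(\log\log n)$ tests to report a syndrome of the remaining results. Theorem 3 in Section 4 shows that $\gamma_t$ is the exact limit of this approach. If no classes are known and $\gamma<\gamma_t$, then an algorithm in which $o(N)$ tests determine such a syndrome exceeds the length $t\log n$ by a constant factor.

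For unrestricted algorithms with no known classes and $\gamma\le\gamma_t$, we only locate the optimal length between $\ell_L(n)-O(1)$ and $\ell_{2L}(n)+O(1)$. We obtain no new bounds for strong separation. Also, our test sets are not required to have a common size.

For a single target element, the coefficient $L$ is attained by BCH codes; see MacWilliams and Sloane (1977). Using a separate BCH code in each of $t$ classes gives the coefficient $tL$, which is no better than random tests. We know of no earlier algorithm with leading term $t\log n$ and a coefficient below $2L$ for any $t\ge2$.

The idea of conveying a sum through a common linear code is due to Körner and Marton (1979). Its use on discrete multiple-access channels is developed in Padakandla and Pradhan (2013) and Lim et al. (2016). In particular, Theorem 1 and Example 1 of the latter paper give the rate in part (i) of our Lemma 2 in the absence of lies. Zhu and Gastpar (2014) attain the sum capacity of Gaussian channels by decoding a sum first and the messages afterwards. We use this order of decoding to make a joint syndrome cost little more than its own length.

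Section 2 fixes the notation and treats the sphere-packing bound and random algorithms. Section 3 contains the construction, and Section 4 the lower bound for syndrome algorithms.

## 2 General bounds

### 2.1 The search problems

The *column* of an element $x$ is the vector in $\{0,1\}^N$ that indicates the tests containing $x$. The vector $F_T$ of correct results is the coordinatewise disjunction $\vee$ of the columns of the elements of $T$. Sums of binary vectors and matrix products are taken over $\mathbb F_2$. We write $a\circ b$ for the coordinatewise product, $|a|$ for the weight, $a_S$ for the restriction to a set $S$ of coordinates, and $d$ for the Hamming distance. The binary entropy function is $h$, while $H$ and $I$ denote entropy and mutual information.

The collection $\mathcal T$ of possible targets, called the *target field*, will be one of the following:

- $\mathcal P_n^t$, the subsets of $\mathbf X$ with $t$ elements;
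- $\mathcal P_n^{\le t}$, the subsets with at most $t$ elements;
- $\mathcal M_n^t$, the sets with exactly one element in each class of a given partition of $\mathbf X$ into $t$ classes of sizes $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$.

In each case $\log|\mathcal T|=t\log n+O(1)$. A target $T$ is separated if and only if
$$d(F_T,F_{T'})>2L\quad\text{for all }T'\in\mathcal T\setminus\{T\}.$$
Let $N^*(\mathcal T,L,\gamma)$ be the least length of an algorithm that separates at least $(1-\gamma)|\mathcal T|$ targets. The following is the classical sphere-packing bound.

**Lemma 1.** *For each of the three target fields, $N^*(\mathcal T,L,\gamma)\ge\ell_L(n)-O(1)$.*

**Proof.** The balls of radius $L$ around the vectors $F_T$ of separated targets are disjoint. Hence $(1-\gamma)|\mathcal T|\sum_{i\le L}\binom Ni\le2^N$. This gives first $N\ge t\log n-O(1)$, then $\log\binom NL\ge L\log\log n-O(1)$, and then the claim. $\square$

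### 2.2 Random algorithms

Part (a) of the next theorem evaluates the union bound of Zhigljavsky (2010) and Noonan and Zhigljavsky (2021) at a suitable test size. Part (b), a standard truncated second moment argument, shows that no finer analysis of these algorithms can lower the coefficient $2L$.

**Theorem 1.** *Let $\mathcal T=\mathcal P_n^t$, and let $X_1,\dots,X_N$ be independent and uniformly distributed on $\mathcal P_n^s$.*

*(a) There are $s=s(n)$ and $C=C(t,L,\gamma)$ such that, for $N=\lceil\ell_{2L}(n)+C\rceil$ and large $n$, the expected fraction of separated targets is at least $1-\gamma$.*

*(b) If $N-\ell_{2L}(n)\to-\infty$, then this expected fraction tends to $0$ for every choice of $s=s(n)$.*

**Proof.** Put $\lambda=s/n$ and $q=(1-\lambda)^t$. Suppose that $\lambda$ is bounded away from $0$ and $1$ and that $N=O(\log n)$. Then every configuration of at most $3t$ given columns has, up to a uniform factor $1+o(1)$, the probability it would have if the entries were independent Bernoulli$(\lambda)$ variables. We compute with independent entries whenever this applies.

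(a) Choose $s$ so that $q=\frac12-(1+o(1))(\log n)^{-2/3}$. If $|T'\setminus T|=j$ and $u=j/t$, then a test gives equal results for $T$ and $T'$ with probability
$$\rho_u(q)=1-2q+2q^{1+u}.$$
So $T$ is unseparated with probability $O\big(N^{2L}\sum_{j=1}^tn^j\rho_{j/t}(q)^N\big)$.

For $0<u<1$ we have $\rho_u(\frac12)=2^{-u}$ and $\rho_u'(\frac12)=2(1+u)2^{-u}-2>0$. Hence $\rho_u(q)^N\le2^{-uN-cN^{1/3}}$ for some $c>0$, and the terms with $j<t$ contribute $o(1)$. Also $\rho_1(q)=\frac12+2(q-\frac12)^2$, so $\rho_1(q)^N\sim2^{-N}$. The term $j=t$ thus contributes $O(2^{-C})$, and it suffices to take $C$ large.

(b) Adding tests cannot destroy separation, so we may assume $N\ge t\log n$. Then $N\sim t\log n$ and $\omega=n^tN^{2L}2^{-N}\to\infty$. Passing to a subsequence, assume that $q$ converges.

Suppose that the limit is not $\frac12$. With probability $1-o(1)$, the vector $F_T$ has $(q+o(1))N$ zeros and so lies in a fixed set of $2^{(h(q)+o(1))N}=o(n^t)$ vectors. Separated targets have distinct vectors, and the claim follows.

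Now let $q\to\frac12$, and let $\pi$ be the distribution of $N$ independent Bernoulli$(1-q)$ variables. With probability $1-o(1)$, the vector $z=F_T$ satisfies $|z|=N/2+o(N)$ and $\pi(z)\ge2^{-N}\omega^{-1/2}$. Condition on such a $z$. Let $W$ count the targets $T'$ disjoint from $T$ such that

- $d(F_{T'},z)\le2L$, and
- for $1\le j<t$, the disjunction of any $j$ columns of $T'$ has $2^{-j/t}N\pm\delta N$ zeros.

Given that $F_{T'}$ equals a particular vector within distance $2L$ of $z$, the rows are still independent. By Chebyshev's inequality, the second condition then has probability $1-o(1)$ if $\delta\to0$ slowly enough. Each such vector has $\pi$-probability $(1+o(1))\pi(z)$. Thus $\mathbb EW=\Omega(\omega^{1/2})\to\infty$.

Suppose that $T'$ is counted and that $T''$, disjoint from $T$, shares exactly $j$ elements with $T'$, where $1\le j<t$. Put $y=2^{-(t-j)/t}\in(\frac12,1)$. The disjunction of the shared columns vanishes on a set $S$ of size $N/(2y)+o(N)$, and $z$ has $(y+o(1))|S|$ zeros in $S$. For $T''$ to be counted, the disjunction of its other $t-j$ columns must agree with $z$ in all but $2L$ positions of $S$. The entries of this disjunction vanish with probability $y+o(1)$. The expected number of such $T''$ is therefore at most
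$$O(n^{t-j})\,2^{-(h(y)/(2y)+o(1))N}=2^{-(g(y)/(2y)+o(1))N},$$
where $g(y)=y\log y-(1-y)\log(1-y)$. The function $g$ vanishes at $\frac12$ and $1$ and is strictly concave between them, so this bound is $o(1)$.

Disjoint pairs $T',T''$ contribute at most $(1+o(1))(\mathbb EW)^2$ to $\mathbb EW^2$. Hence $\mathbb EW^2\sim(\mathbb EW)^2$. It follows that $W>0$, and so $T$ is unseparated, with probability $1-o(1)$. $\square$

## 3 Algorithms near the sphere-packing bound

We give each class its own block of tests and protect all these blocks by a single BCH code. The syndrome is a sum of $t$ vectors, one for each target element. We therefore need a way to compute sums by disjunctions.

### 3.1 Computing a sum by a disjunction

**Lemma 2.** *Fix $L$ and $\varepsilon>0$. For every large integer $r$ there are $m=O(r)$, sets $\mathcal A,\mathcal B\subseteq\mathbb F_2^m$ and a binary $r\times m$ matrix $R$ such that*
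$$\log(|\mathcal A||\mathcal B|)\ge m+r-O(\sqrt r) \tag{2}$$
*and all but a fraction $\varepsilon$ of the pairs $(a,b)\in\mathcal A\times\mathcal B$ are good. Here $(a,b)$ is good if, whenever $(a',b')\in\mathcal A\times\mathcal B$ and $d(a\vee b,a'\vee b')\le2L$,*

*(i) $a'+b'=a+b$;*

*(ii) if moreover $Ra'=Ra$, then $(a',b')=(a,b)$.*

**Proof.** Set $p=1-2^{-1/2}$, so that $2p-p^2=\frac12$, and put
$$\alpha=\tfrac12h(2p^2)=0.330\ldots,\qquad\beta=2p(1-p)=0.414\ldots$$
Consider two independent Bernoulli$(p)$ bits. Their disjunction has entropy $1$. Their sum, given the disjunction, has entropy $\alpha$. The pair itself, given both, has entropy $\beta$. Therefore
$$2h(p)=1+\alpha+\beta. \tag{3}$$
Since $\beta>\alpha$, we can take $m=\lfloor r/(\beta-\alpha)\rfloor$. Let $\mathcal S\subseteq\mathbb F_2^m$ consist of the vectors of weight $w=\lfloor pm\rfloor$.

For $(a,b)\in\mathcal S^2$, consider all $(a',b')\in\mathcal S^2$ with $d(a\vee b,a'\vee b')\le2L$. Let $\mathcal U(a,b)$ be the set of their sums $a'+b'$. Let $\mathcal V(a,b)$ be the set of first components $a'$ of those pairs that also satisfy $a'+b'=a+b$.

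By Chebyshev's inequality, all but a fraction $\varepsilon/4$ of the pairs in $\mathcal S^2$ satisfy $|a\circ b|=p^2m+O(\sqrt m)$. Call these pairs typical, and let $(a,b)$ be one of them. There are at most $(m+1)^{2L}$ choices of $z'=a'\vee b'$. For each of them,
$$|z'|=m/2+O(\sqrt m),\qquad |a'\circ b'|=2w-|z'|=p^2m+O(\sqrt m).$$
The sum $a'+b'$ is obtained from $z'$ by deleting $2w-|z'|$ ones, which can be done in at most $2^{\alpha m+O(\sqrt m)}$ ways. If $a'+b'=a+b$, then $a'$ agrees with $z'$ outside the support of $a+b$, and this support has size $\beta m+O(\sqrt m)$. Consequently, for a constant $C$,
$$|\mathcal U(a,b)|\le2^{\alpha m+C\sqrt m},\qquad|\mathcal V(a,b)|\le2^{\beta m+C\sqrt m}.$$

Put $r_0=\lceil\alpha m+(C+1)\sqrt m\rceil$, so that $r_0+r\ge\beta m+(C+1)\sqrt m$. Let $G$ and $R$ be independent uniformly random binary matrices of sizes $r_0\times m$ and $r\times m$. Say that a pair $(a,b)\in\mathcal S^2$ *fails* if at least one of the following holds:

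- it is not typical;
- $Gc=G(a+b)$ for some $c\in\mathcal U(a,b)\setminus\{a+b\}$;
- $Ga'=Ga$ and $Ra'=Ra$ for some $a'\in\mathcal V(a,b)\setminus\{a\}$.

By the union bound, a typical pair fails with probability at most $2^{1-\sqrt m}$. Fix $G$ and $R$ for which at most a fraction $\varepsilon/2$ of $\mathcal S^2$ fails.

Partition $\mathcal S$ into at most $2^{r_0}$ parts according to the value of $Ga$. The parts of size at least $2^{-r_0-2}|\mathcal S|$ cover at least three quarters of $\mathcal S$. Their pairwise products thus cover more than half of $\mathcal S^2$. So in one such product $\mathcal A\times\mathcal B$, at most a fraction $\varepsilon$ of the pairs fail.

The map $a\mapsto Ga$ is constant on $\mathcal A$ and on $\mathcal B$, so every pair of $\mathcal A\times\mathcal B$ that does not fail is good. Finally, (3) gives
$$\log(|\mathcal A||\mathcal B|)\ge(2h(p)-2\alpha)m-O(\sqrt m)=m+(\beta-\alpha)m-O(\sqrt m),$$
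which is (2). $\square$

The block has $m\approx12r$ tests, far more than the $r$ bits of the vector $R(a+b)$ that it computes. By (2) and (ii), the extra tests are not wasted: they also help to identify the two elements.

### 3.2 Asymptotics for the optimal length

**Theorem 2.** *Fix $t\ge2$ and $L\ge1$. Assume that either*

*(a) $\mathcal T=\mathcal M_n^t$ and $0<\gamma<1$, or*

*(b) $\mathcal T$ is $\mathcal P_n^t$ or $\mathcal P_n^{\le t}$, and $\gamma_t<\gamma<1$.*

*Then*
$$\ell_L(n)-O(1)\le N^*(\mathcal T,L,\gamma)\le\ell_L(n)+O(\sqrt{\log\log n}).$$

**Proof.** The lower bound is Lemma 1. We first prove the upper bound in case (a).

Let $\mu$ be the least integer with $2^\mu>2t\log n$. The binary BCH code of length $2^\mu-1$ and designed distance $2L+1$ is cyclic, has minimum distance at least $2L+1$, and has redundancy $r$ with $\mu\le r\le L\mu$; see MacWilliams and Sloane (1977), Chapters 7 and 9. Take a parity-check matrix with $r$ rows. Any $2L$ of its columns are linearly independent. Since the code is cyclic, so are any $r$ consecutive columns. Apply Lemma 2 with this $r$ and with $\varepsilon=\gamma/t$.

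*The tests.* Put $W_1=|\mathcal A|$, $W_t=|\mathcal B|$ and $W_j=|\mathcal A||\mathcal B|$ for $1<j<t$, and let
$$k_j=r+\lceil\log(n/W_j)\rceil=\log n+O(r).$$
Let $Q=(Q_1|\cdots|Q_t)$ consist of the first $k_1+\dots+k_t$ columns of the parity-check matrix, where $Q_j$ has $k_j$ columns. For large $n$ there are enough columns, and every $Q_j$ has rank $r$.

The algorithm has $t$ *private* blocks of lengths $k_1,\dots,k_t$ and $t-1$ *shared* blocks of length $m$. Let $\mathcal C_j$ be the set of triples $(b_{j-1},u_j,a_j)$ satisfying
$$Q_ju_j=Rb_{j-1}+Ra_j. \tag{4}$$
Here $u_j\in\mathbb F_2^{k_j}$, $b_{j-1}\in\mathcal B$ and $a_j\in\mathcal A$, except that $b_0=a_t=0$. Such a triple defines a column: it equals $u_j$ on private block $j$, $b_{j-1}$ on shared block $j-1$ (if $j>1$), $a_j$ on shared block $j$ (if $j<t$), and zero elsewhere.

As $Q_j$ has rank $r$, we have $|\mathcal C_j|=2^{k_j-r}W_j\ge n$. Assign columns to the elements of class $j$ by a uniformly random injection into $\mathcal C_j$, independently for different $j$. For $T\in\mathcal M_n^t$ we get
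$$F_T=(u_1,\dots,u_t,\ a_1\vee b_1,\dots,a_{t-1}\vee b_{t-1}).$$
Equation (4) has the same number of solutions $u_j$ for every right-hand side. Hence, for a fixed $T$, each pair $(a_j,b_j)$ with $1\le j<t$ is uniform on $\mathcal A\times\mathcal B$. We can therefore fix an assignment under which all $t-1$ pairs are good for at least a fraction $1-\gamma$ of the targets.

*Separation.* Let $T$ be such a target, and suppose that $d(F_T,F_{T'})\le2L$ for some $T'\in\mathcal M_n^t$. Use primes for the vectors of $T'$, and write $u=(u_1,\dots,u_t)$. By (i), $a_j'+b_j'=a_j+b_j$ for $1\le j<t$. Summing (4) over $j$ gives
$$Qu=R\sum_{j=1}^{t-1}(a_j+b_j)=Qu'. \tag{5}$$
Since $d(u,u')\le2L$, this forces $u=u'$.

Suppose that $b'_{j-1}=b_{j-1}$ for some $j<t$, as is the case for $j=1$. Then (4) gives $Ra_j'=Ra_j$, and (ii) gives $(a_j',b_j')=(a_j,b_j)$. By induction all the triples coincide, so $T'=T$.

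*Length.* By (2),
$$\begin{aligned}N&=\sum_jk_j+(t-1)m\\&\le t\log n+t+tr-(t-1)\big(\log(|\mathcal A||\mathcal B|)-m\big)\\&\le t\log n+r+O(\sqrt r).\end{aligned}$$
Since $r\le L\log\log n+O(1)$, this proves (a).

In case (b), split $\mathbf X$ into $t$ classes as evenly as possible. Then $|\mathcal M_n^t|/|\mathcal T|\to t!/t^t$. Choose $\gamma'>0$ with $(1-\gamma')t!/t^t>1-\gamma$, and take the algorithm of case (a) for $\gamma'$. In addition, test each whole class $2L+1$ times. A member of $\mathcal T\setminus\mathcal M_n^t$ misses some class, so its results differ from those of every member of $\mathcal M_n^t$ in at least $2L+1$ places. Thus every target separated in $\mathcal M_n^t$ is now separated in $\mathcal T$. $\square$

### 3.3 One-sided lies

Zhigljavsky (2010, Section 2.2) also considers the version in which all lies have the same value, and suggests that distance $L+1$ then suffices, which would halve the additional term. This condition is not sufficient: if one false $0$ is allowed, both $(1,0)$ and $(0,1)$ can be reported as $(0,0)$. In the range of Theorem 2, the optimal coefficient does not change.

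**Corollary 1.** *Under the assumptions of Theorem 2, both of its bounds remain valid if all lies are known to equal a given $y\in\{0,1\}$.*

**Proof.** The upper bound is immediate. For the lower bound we may assume $N\le1.1\,t\log n$. At most $2^{h(1/4)N}=o(n^t)$ vectors have fewer than $N/4$ entries different from $y$. Separated targets have distinct vectors, so $\Omega(n^t)$ of them can each be reported in at least $\binom{\lceil N/4\rceil}{L}$ ways. These sets of reports are disjoint, and we conclude as in Lemma 1. $\square$

## 4 A lower bound for syndrome algorithms

Let $\mathcal G\subseteq\mathcal P_n^t$ and $J\subseteq\{1,\dots,N\}$. We call an algorithm a *syndrome algorithm for $\mathcal G$ with control set $J$* if

- the vectors $F_T$, $T\in\mathcal G$, are distinct, and
- there is a binary matrix $Q$ with pairwise distinct columns such that, for $T\in\mathcal G$, the syndrome $Q(F_T)_{J^c}$ is a function of $(F_T)_J$.

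The function is arbitrary. The parity-check matrix of any linear code correcting one error has distinct columns. Thus the case $J=\emptyset$ covers all algorithms that map $\mathcal G$ injectively into a coset of such a code.

By (i) and (5), the algorithm of Theorem 2(b) is a syndrome algorithm with $|J|=O(\log\log n)$. Its control set consists of the shared blocks and the tests of whole classes, and $\mathcal G$ consists of the members of $\mathcal M_n^t$ whose pairs are all good. The density of this family in $\mathcal P_n^t$ can be arbitrarily close to $t!/t^t$. We show that this density is the largest possible.

### 4.1 An entropy inequality

The next lemma combines Lindsey's bound for the inner product, in the form used by Chor and Goldreich (1988), with the averaging argument behind Shearer's inequality.

**Lemma 3.** *Fix $K>0$. Let $Q$ be a binary matrix with $M$ distinct columns. Let $U,Y$ be random vectors in $\mathbb F_2^M$ with $Q(U\circ Y)=0$ almost surely and $I(U;Y)\le K$. Then $H(U)+H(Y)\le M+o(M)$ as $M\to\infty$, uniformly in $Q,U,Y$.*

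**Proof.** Fix $0<\eta<1$ and an integer $k$. Multiply $Q$ on the left by a uniformly random matrix with $k$ rows. Any two columns become equal with probability $2^{-k}$. Hence there are $c_1,\dots,c_M\in\mathbb F_2^k$ with $\sum_iU_iY_ic_i=0$ whose multiplicities $M_c=|\{i:c_i=c\}|$ satisfy
$$\sum_cM_c^2\le M+2^{-k}M^2. \tag{6}$$
For $\xi\in\mathbb F_2^k$ put $S_\xi=\{i:\xi\cdot c_i=1\}$.

For a random variable $V$ with probability function $f$, write $\kappa(V)=\lfloor-\log f(V)\rfloor$. Let $\Lambda$ be the list of all $\kappa(U_{S_\xi})$ and $\kappa(Y_{S_\xi})$. These are $2^{k+1}$ nonnegative integers with means at most $M$, so $H(\Lambda)=O(\log M)$. As $\Lambda$ consists of a function of $U$ and a function of $Y$, we have $I(U;Y\mid\Lambda)\le K$.

Call a value of $\Lambda$ *regular* if it has probability at least $2^{-\sqrt M}$ and the mutual information of $U$ and $Y$ given this value is at most $\log(1/\eta)$. By Markov's inequality, the other values have total probability at most $K/\log(1/\eta)+o(1)$.

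Fix a regular value. Let $\tilde U,\tilde Y$ be independent, with the conditional distributions of $U$ and $Y$ respectively. An event that is certain under a joint distribution with mutual information at most $\log(1/\eta)$ has probability at least $\eta$ under the product of the marginals. Therefore
$$\eta\le\Pr\Big\{\sum_i\tilde U_i\tilde Y_ic_i=0\Big\}=2^{-k}\sum_\xi\theta_\xi,\qquad\text{where }\theta_\xi=\mathbb E(-1)^{\tilde U_{S_\xi}\cdot\tilde Y_{S_\xi}}.$$
So the set $\Xi=\{\xi:\theta_\xi\ge\eta/2\}$ has at least $2^k\eta/2$ elements.

Let $\xi\in\Xi$ and $S=S_\xi$, and let $\kappa$ be the recorded value of $\kappa(U_S)$. Then $\tilde U_S$ takes at most $2^{\kappa+1}$ values, each with probability at most $2^{-\kappa+\sqrt M}$. Its probability vector therefore has squared Euclidean norm at most $2^{-H(\tilde U_S)+\sqrt M+1}$. The analogous bound holds for $\tilde Y_S$. The Hadamard matrix of order $2^{|S|}$ has operator norm $2^{|S|/2}$, so
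$$\eta^2/4\le\theta_\xi^2\le2^{|S|-H(\tilde U_S)-H(\tilde Y_S)+2\sqrt M+2}. \tag{7}$$

Put $g_i=H(\tilde U_i\mid\tilde U_{<i})+H(\tilde Y_i\mid\tilde Y_{<i})-1\in[-1,1]$. Since conditioning reduces entropy, the chain rule and (7) give $\sum_{i\in S_\xi}g_i\le O(\sqrt M)$ for $\xi\in\Xi$. Averaging over $\Xi$, we obtain
$$\sum_i(1-\varphi(c_i))g_i\le O(\sqrt M),\qquad\text{where }\varphi(c)=|\Xi|^{-1}\sum_{\xi\in\Xi}(-1)^{\xi\cdot c}.$$
Parseval's identity gives $\sum_c\varphi(c)^2=2^k/|\Xi|\le2/\eta$. By (6) and the Cauchy–Schwarz inequality,
$$H(\tilde U)+H(\tilde Y)-M=\sum_ig_i\le\sum_cM_c|\varphi(c)|+O(\sqrt M)\le(2^{1-k}/\eta)^{1/2}M+O(\sqrt M).$$
Now average over $\Lambda$, using the trivial bound $2M$ for the sum of the entropies at the other values. Since $H(\Lambda)=o(M)$,
$$\frac{H(U)+H(Y)}M\le1+(2^{1-k}/\eta)^{1/2}+\frac{2K}{\log(1/\eta)}+o(1).$$
Let $M\to\infty$, then $k\to\infty$, and then $\eta\to0$. $\square$

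### 4.2 The threshold

**Theorem 3.** *Fix $t\ge2$. Consider a sequence of syndrome algorithms for families $\mathcal G\subseteq\mathcal P_n^t$, with $n\to\infty$, $N=(1+o(1))t\log n$ and $|J|=o(N)$. Then*
$$|\mathcal G|\le\Big(\frac{t!}{t^t}+o(1)\Big)\binom nt.$$

The proof shows that the elements of a typical target must divide the tests among themselves, as they do in Section 3. Conditioning on a few coordinates in Step 2 follows the wringing technique of Dueck (1981) and Ahlswede (1982).

**Proof.** We may assume that $|\mathcal G|=\Omega(n^t)$. Choose $T$ uniformly from $\mathcal G$, and let $v_1,\dots,v_t$ be its columns in random order. Put $v=v_1$ and $Z=F_T$. Then $H(Z)=\log|\mathcal G|=N-o(N)$.

A member of $\mathcal G$ is determined by the column of one element together with the other $t-1$ elements. Hence
$$\max_x\Pr\{v=x\}\le\binom n{t-1}\Big/|\mathcal G|=O(1/n). \tag{8}$$
Let $D=\sum_jH(v_j)-H(v_1,\dots,v_t)$. This is the least Kullback–Leibler divergence of the law of $(v_1,\dots,v_t)$ from a product measure. Comparing with the columns of $t$ independent uniform elements, and using the data processing inequality, we get
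$$D\le\log\frac{n^t}{t!\,|\mathcal G|}=O(1).$$
It therefore suffices to prove that $D\ge\log(t^t/t!)-o(1)$.

*Step 1: a sum of two columns has small entropy.* Let $Y$ be the complement of $v_2\vee\dots\vee v_t$, so that $Z=\mathbf 1+Y+v\circ Y$. Let $v'$ be a conditionally independent copy of $v$ given $(Y,v_J)$, and put $U=v+v'$. Conditional independence gives
$$I(v;v'\mid v_J)\le I(v;Y\mid v_J)\le D,\qquad I(U;Y)\le I(v;Y)+I(v';Y\mid v_J)\le2D. \tag{9}$$

The pair $(v',Y)$ has the same law as $(v,Y)$. Thus $Z'=\mathbf 1+Y+v'\circ Y$ is also the result vector of a member of $\mathcal G$. It agrees with $Z$ on $J$, so the two syndromes coincide, that is, $Q(U\circ Y)_{J^c}=0$. Lemma 3 and $|J|=o(N)$ give $H(U)+H(Y)\le N+o(N)$. On the other hand, $H(v)+H(Y)\ge H(Z)=N-o(N)$. Hence
$$H(U)\le H(v)+o(N). \tag{10}$$

*Step 2: almost every test is used by one element only.* For a set of coordinates $P\supseteq J$ and $i\notin P$, put
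$$p_{P,i}(x)=\Pr\{\text{the $i$-th entry of $v$ is }1\mid v_P=x_P\}.$$
Write $p*p'=p(1-p')+p'(1-p)$ and
$$\Delta(p,p')=h(p*p')-\tfrac12h(p)-\tfrac12h(p').$$
The identity $|1-2(p*p')|=|1-2p|\,|1-2p'|$ shows that $h(p*p')\ge\max\{h(p),h(p')\}$. So $\Delta$ is continuous and nonnegative on $[0,1]^2$. It can vanish only if $|1-2p|=|1-2p|^2$, that is, only if $p\in\{0,\frac12,1\}$.

Reveal first the coordinates in $J$ and then the others in any fixed order. In the sums below, $i$ runs through $J^c$ and $P$ is the set revealed before $i$.

Compare the conditional law of the $i$-th entries of $(v,v')$, given $(v_P,v'_P)$, with the product of the Bernoulli laws with parameters $p_{P,i}(v)$ and $p_{P,i}(v')$. By the chain rule and (9), the expected divergences add up to at most $D$. Pinsker's inequality and the uniform continuity of $h$ then give
$$H(U)\ge\sum_iH(U_i\mid v_P,v_P')\ge\sum_i\mathbb E\,h\big(p_{P,i}(v)*p_{P,i}(v')\big)-o(N).$$
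Also $H(v)\le|J|+\sum_i\mathbb E\,h(p_{P,i}(v))$, and $v'$ has the same law as $v$. So (10) implies, uniformly in the order,
$$\sum_i\mathbb E\,\Delta\big(p_{P,i}(v),p_{P,i}(v')\big)=o(N). \tag{11}$$

Similarly, consider the conditional law of the $i$-th entries of $v_1,\dots,v_t$, given their restrictions to $P$. Let $D_{P,i}$ be its expected divergence from the product of the Bernoulli laws with parameters $p_{P,i}(v_j)$. The chain rule gives $\sum_iD_{P,i}\le D$. Together with (11), this shows that the nonnegative quantities
$$e(P,i)=D_{P,i}+\mathbb E\,\Delta\big(p_{P,i}(v),p_{P,i}(v')\big)$$
add up to at most $\varepsilon N$ for every order, where $0<\varepsilon=o(1)$.

Take the order uniformly at random. At one of the first $\lceil\sqrt\varepsilon N\rceil$ steps, the mean of $e(P,i)$ is at most $\sqrt\varepsilon$. We can thus fix a set $P\supseteq J$ with $|P|=o(N)$ for which the average of $e(P,i)$ over $i\notin P$ is $o(1)$. Write $p_i=p_{P,i}$.

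Let $\mathcal F$ denote the restrictions of $v_1,\dots,v_t$ to $P$. Then
$$\sum_{i\notin P}H(Z_i\mid\mathcal F)\ge H(Z)-t|P|=N-o(N). \tag{12}$$
Choose $i\notin P$ uniformly, independently of the columns. With probability $1-o(1)$, the following three statements hold:

- every $p_i(v_j)$ is within $o(1)$ of $\{0,\frac12,1\}$, by the bound on $\Delta$, compactness and symmetry;
- $\Pr\{Z_i=0\mid\mathcal F\}=\prod_j(1-p_i(v_j))+o(1)$, by the bound on $D_{P,i}$;
- $\Pr\{Z_i=0\mid\mathcal F\}=\frac12+o(1)$, by (12).

When they hold, exactly one of the numbers $p_i(v_j)$ is $\frac12+o(1)$, and the others are $o(1)$.

*Step 3: a division of the tests is unlikely.* Put $A(x)=\{i\notin P:p_i(x)>\frac14\}$. By Step 2, with probability $1-o(1)$, all but $o(N)$ coordinates belong to exactly one of $A(v_1),\dots,A(v_t)$. By symmetry, the probabilities $w_i=\Pr\{i\in A(v)\}$ therefore satisfy
$$\sum_{i=1}^N|w_i-1/t|=o(N). \tag{13}$$

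The expected number of ones of $v$ outside $A(v)$ is at most
$$|P|+\sum_{i\notin P}\mathbb E\big[p_i(v)\mathbf 1\{p_i(v)\le\tfrac14\}\big]=o(N).$$
The set $A(x)$ depends only on $x_P$. So, for fixed $\eta>0$, at most $2^{(1/t-\eta+o(1))N}=o(n)$ vectors $x$ have both $|A(x)|\le(1/t-\eta)N$ and $o(N)$ ones outside $A(x)$. By (8), their total probability is $o(1)$. Hence $|A(v_j)|\ge N/t-o(N)$ for all $j$, with probability $1-o(1)$.

Fix $1\le k<t$ and put $B=A(v_1)\cup\dots\cup A(v_k)$. If $\delta\to0$ slowly enough, then the event
$$|B|\ge(k/t-\delta)N,\qquad|A(v_{k+1})\setminus B|\ge(1/t-\delta)N \tag{14}$$
has probability $1-o(1)$.

Now replace $v_{k+1}$ by a copy $\tilde v$ of $v$ independent of $v_1,\dots,v_k$. For any $B$ satisfying the first inequality in (14), formula (13) gives
$$\mathbb E|A(\tilde v)\setminus B|=\sum_{i\notin B}w_i\le(1-k/t)N/t+o(N).$$
By Markov's inequality, (14) then has probability at most $1-k/t+o(1)$. The data processing inequality, applied to the indicator of (14), yields
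$$I(v_{k+1};v_1,\dots,v_k)\ge-\log(1-k/t)-o(1).$$
Summing over $k$, we obtain
$$D\ge-\sum_{k=1}^{t-1}\log(1-k/t)-o(1)=\log(t^t/t!)-o(1).\qquad\square$$

**Corollary 2.** *Let $t\ge2$ and $\gamma<\gamma_t$. There is $c>0$ such that, for large $n$, every syndrome algorithm with $|\mathcal G|\ge(1-\gamma)\binom nt$ and $|J|\le cN$ has length $N\ge(1+c)\,t\log n$.*

**Proof.** We always have $N\ge\log|\mathcal G|=t\log n-O(1)$. If no such $c$ existed, counterexamples with $c\to0$ and $n\to\infty$ would contradict Theorem 3. $\square$
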